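# THE NUMBER OF ACTIONS AS A DIMENSION: MINIMAX EXPONENTS FOR 2-WASSERSTEIN ROBUST LEARNING IN SMOOTH MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the sample complexity of finite-horizon Markov decision processes whose transitions may be perturbed within a 2-Wasserstein ball. The state space is the $d$-dimensional torus and the action set $A$ is finite. The unknown reference model belongs to an arbitrary finite class $\mathcal M$ of bounded densities with $s\ge2$ bounded derivatives in the current state. We assume a margin condition: the adversary cannot afford to push the optimal continuation value down to its minimum. The difficulty is that worst-case laws concentrate on the null set where actions tie, so nominal data do not cover them. We determine the exact cost of this concentration. If the reference densities are bounded below, $n$ nominal episodes give suboptimality of order $(\log|\mathcal M|/n)^{s/(2s+k)}$, where $k=\min\{d,|A|-1\}$. For every sufficiently small fixed radius, no learner can improve this exponent of $n$, even with four candidate densities. With a simulator, sampling around transported states gives order $\sqrt{\log|\mathcal M|\log n/n}$, without any coverage assumption. The results are statistical, and their constants may grow exponentially or faster with $d$.

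## 1 INTRODUCTION

A policy trained in one environment is often run in a slightly different one. Robust reinforcement learning guards against this by optimizing against every transition law near a reference model. In continuous state spaces the Wasserstein distance is a natural notion of nearness, because it lets the adversary displace the next state. The same feature makes learning delicate. A fitted value function is accurate on average over the training states, whereas the adversary evaluates it at states of its own choosing. This paper determines what that mismatch costs.

Two lines of work frame the question. The first concerns robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005) and its Wasserstein dual form (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023). Root-$n$ rates are known for finite state spaces (Xu et al., 2023) and for known dynamics with an unknown noise law (Wang et al., 2025). Wang and Blanchet (2026) study the Lipschitz regularity of robust values.

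The second concerns function approximation and data collection. Offline guarantees for divergence balls rest on concentrability conditions (Panaganti et al., 2022; Blanchet et al., 2023). Lu et al. (2024) and He et al. (2025) show that online robust learning is hard when the adversary reaches states that the nominal dynamics rarely visit. On continuous spaces, Li et al. (2026) treat mixtures of finitely many kernels. Huang et al. (2026) bound the error of a neural actor–critic for $W_1$ and divergence balls under coverage and regularity conditions. For a Wasserstein ball in a continuous space, coverage of all adversarial laws is impossible, since the ball contains laws with an atom at any given point. One can instead convert mean-square errors into uniform errors by interpolation, but this gives only $n^{-s/(2s+d)}$.

Our starting point is Anonymous (2026); see also Hafsi et al. (2026). That work shows that robust policy sensitivities must be evaluated at transported states, and that ties in the transport problem cannot be ignored. Its critics are fitted by least squares on sampled states, and its guarantees exclude sampling and approximation error. In several of its experiments, nominal and transported continuations perform almost identically. We ask whether the critic has to be *trained* at transported states, and how much is lost if it is not.

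Table 1: Guarantees for robust policy learning. Logarithmic factors are omitted.

| Work | Ambiguity set | Model | Data | Guarantee |
|---|---|---|---|---|
| Xu et al. (2023) | Wasserstein, divergences | tabular | simulator | $n^{-1/2}$ |
| Blanchet et al. (2023) | total variation, KL | model class | offline, robust coverage | $n^{-1/2}$ |
| Wang et al. (2025) | Wasserstein, divergences | known dynamics | noise samples | $n^{-1/2}$ |
| Li et al. (2026) | mixtures | linear approximation | samples of each kernel | $n^{-1/2}$ |
| Anonymous (2026) | $W_q$ | finite, known | exact evaluation | stationarity |
| This paper | $W_2$, with margin | smooth class on the torus | nominal episodes, nominal coverage | $n^{-s/(2s+k)}$, sharp |
| This paper | $W_2$, with margin | smooth class on the torus | simulator | $n^{-1/2}$, sharp |

**Our contributions.** All results concern $W_2$ balls on the torus, finitely many actions, and the smoothness and margin assumptions of Section 2.

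- **Geometry of worst-case laws.** When the reference densities are bounded below, the worst-case laws for the optimal value give mass $O(r^{d-k})$ to balls of radius $r$, with $k=\min\{d,|A|-1\}$ (Propositions 3.1 and 3.2).
- **Propagation of mean-square errors.** We bound the loss of the greedy policy of any smooth critic by its mean-square Bellman errors, with an exponent independent of the horizon (Corollary 3.4).
- **The exact exponent for nominal episodes.** It equals $s/(2s+k)$ (Theorem 3.5 and, for small fixed radii, Theorem 4.1). With $s=2$ and two actions, the rate is $n^{-2/5}$ in every dimension. Each further action costs one dimension, until $k=d$.
- **Root-$n$ learning with a simulator.** An explicit sampling law built from the transport map gives the parametric rate up to a logarithm (Theorem 3.5). It needs no coverage, and no structure on the class beyond smoothness.

## 2 Problem formulation

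Notation and standard facts are collected in Appendix A. Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, and identify functions on $\mathcal X$ with periodic functions on $\mathbb R^d$. Let $A$ be finite with $|A|\ge2$, let $T\ge2$, and put $\mathcal T=\{0,\dots,T-1\}$ and
$$k:=\min\{d,\,|A|-1\}.$$

At $(t,x,a)$, the reference model returns a reward $b\in\{0,1\}$ and a next state $z\in\mathcal X$ with joint density $m_t(b,z|x,a)$. Let $f_t(x,a)$ be the mean reward. Let $\mathbb P^0_t(x,a)$ be the law of $z$, and let $\rho_t(\cdot|x,a)$ be its density.

Fix an integer $s\ge2$ and $L\ge1$. A Borel conditional density $m$ is *regular* if $\|m(b,z|\cdot,a)\|_{C^s}\le L$ for all $(b,z,a)$. No smoothness in $z$ is required.

**Assumption 2.1. (Assumptions on the reference model).** For every $t\in\mathcal T$:

(1) $m_t$ is regular, so that in particular $\rho_t\le2L$;

(2) $\rho_t\ge1/L$.

Fix a radius $\varepsilon>0$. For bounded Borel $V$, set
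$$\mathcal R_tV(x,a):=\inf\Big\{\int V\,d\mathbb P:\ W_2\big(\mathbb P,\mathbb P_t^0(x,a)\big)\le\varepsilon\Big\}.$$
The robust values of a Borel randomized Markov policy $\pi$, and the optimal robust values, are given by $V^\pi_T=V_T^\star=0$ and
$$V_t^\pi(x)=\sum_a\pi_t(a|x)\,(f_t+\mathcal R_tV^\pi_{t+1})(x,a),\qquad G_t^\star=f_t+\mathcal R_tV^\star_{t+1},\qquad V_t^\star=\max_aG_t^\star(\cdot,a).$$
The initial state is uniform. We write $J(\pi)=\int V_0^\pi\,dx$ and $J^\star=\int V_0^\star\,dx=\max_\pi J(\pi)$.

**Assumption 2.2. (Margin).** There is a known $\gamma>0$ such that $\mathcal R_tV^\star_{t+1}(x,a)\ge\min V^\star_{t+1}+\gamma$ for all $t\le T-2$ and all $(x,a)$.

This condition concerns only the optimal value of the true model. It excludes, for instance, a constant continuation value. In that case the adversary could move a fixed amount of mass into a dip of the critic, however narrow the dip is.

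**Definition 2.3. (Model class and protocols).** The learner is given a finite class $\mathcal M$ of regular densities, with $|\mathcal M|\ge2$. Set
$$\eta:=\max_t\min_{m\in\mathcal M}\sup_{x,a}\mathrm{KL}\big(m_t(\cdot|x,a)\,\|\,m(\cdot|x,a)\big),\qquad\delta_n:=\frac{\log|\mathcal M|}{n}+\eta .$$
We suppose $\eta<\infty$. The learner collects data for $n$ rounds and then outputs a policy. There are two protocols.

- **(N) Nominal episodes.** In each round, it runs one episode of the reference model from a uniform initial state, choosing actions adaptively.
- **(S) Simulator.** In each round and for each $t$, it chooses $(x,a)$ and receives one draw from $m_t(\cdot|x,a)$.

The realizable case is $\eta=0$. Allowing $\eta>0$ lets $\mathcal M$ be a net of an infinite class.

## 3 Robust learning algorithms

Throughout, $C$ and $c$ denote positive constants. They depend only on $d,s,|A|,T,L,\varepsilon,\gamma$ and on the bounds $B,K,\beta$ appearing in the statement at hand.

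### 3.1 Wasserstein ambiguity sets

For bounded $V$ and $\lambda\ge0$, let
$$\mathcal Q_\lambda V(z):=\inf_{y\in\mathbb R^d}\{V(y)+\lambda|z-y|^2\}.$$
For continuous $V$, Theorem 1 of Blanchet and Murthy (2019) gives
$$\mathcal R_tV(x,a)=\max_{\lambda\ge0}\Big\{\int\mathcal Q_\lambda V\,d\mathbb P^0_t(x,a)-\lambda\varepsilon^2\Big\}.\tag{1}$$
The inequality $\ge$ holds for every bounded Borel $V$. Put
$$\lambda_0:=4\gamma/d,\qquad\Lambda:=T/\varepsilon^2,\qquad I:=[\lambda_0,\Lambda].$$

**Proposition 3.1.** *Let Assumptions 2.1(1) and 2.2 hold.*

*(i) For $t\le T-2$ and $V=V^\star_{t+1}$, every maximizer in (1) lies in $I$.*

*(ii) If Assumption 2.1(2) also holds, each $G^\star_t(\cdot,a)$, $t\in\mathcal T$, has a $C$-Lipschitz gradient.*

The proof is in Appendix B.1. By (ii), the only kinks of $V_t^\star$ come from the maximum over actions. These kinks are convex, so they attract a minimizing adversary.

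### 3.2 Critic error representation

An error in the critic matters only at destinations that are nearly optimal for the adversary. For continuous $V$ and $\lambda\in I$, define the transport gap
$$\Gamma_\lambda(z,y):=V(y)+\lambda|z-y|^2-\mathcal Q_\lambda V(z)\ge0,\qquad z,y\in\mathbb R^d .$$
For $K>0$ and $r\in(0,1]$, define the periodic weight
$$w_r(y):=r^{-d}\,\mathrm{Leb}\Big\{z\in\mathbb R^d:\ \min_{|y'-y|\le r}\Gamma_\lambda(z,y')\le Kr^2\Big\}.\tag{2}$$
It measures how much mass an error of size $r^2$ could attract to within distance $r$ of $y$.

We also define
$$\bar z(v):=\operatorname*{argmax}_{z\in\mathbb R^d}\big\{\mathcal Q_\Lambda V(z)-2\Lambda|z-v|^2\big\},\qquad Y_V(v):=2v-\bar z(v).\tag{3}$$
The maximization is strongly concave. The point $Y_V(v)$ is the transport destination of $\bar z(v)$ at multiplier $\Lambda$ when that destination is unique. At a tie, it is a convex combination of the tied destinations.

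Let $U$ and $\xi$ be independent and uniform on $[0,1)^d$ and on the unit ball, respectively. Let $p_{V,r}$ be the density of $Y_V(U)+r\xi$ modulo $\mathbb Z^d$. For $N\ge1$, the *transported design* is the probability density
$$\nu_{V,N}:=\frac1{N+2}\Big(1+\sum_{j=0}^Np_{V,2^{-j}}\Big).\tag{4}$$

**Proposition 3.2.** *Let $V$ be continuous with $\|V\|_\infty\le B$, and let $\lambda\in I$ and $r\in(0,1]$. Then $w_r\le Cr^{-d}$, and the following hold.*

*(i) If $V$ is the maximum of $|A|$ functions with $\beta$-Lipschitz gradients, then $w_r\le Cr^{-k}$.*

*(ii) There is an integer constant $j_0\ge0$ such that $w_r\le C\,p_{V,2^{j_0}r}$. In particular, $\int_{\mathcal X}w_r\le C$.*

The proof is in Appendix B.2. Nominal data pay for the supremum of $w_r$, while a simulator pays only for its integral.

By complementary slackness, a worst-case law moves almost every $z$ to a point of zero gap. It therefore gives mass at most $2Lr^dw_r(y)$ to the ball of radius $r$ around $y$. Under Assumptions 2.1 and 2.2, this mass is $O(r^{d-k})$ for $V=V^\star_{t+1}$ and $t\le T-2$.

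Call $E$ a *$B$-envelope* if $E=\sup_{e\in\mathcal E}|e|$ for a nonempty family $\mathcal E$ of functions on $\mathcal X$ with $\|e\|_{C^s}\le B$. Set
$$\mathfrak D(V,E):=\sup_{\lambda\in I}\big\|\mathcal Q_\lambda V-\mathcal Q_\lambda(V-E)\big\|_{L^2(dx)} .$$

**Theorem 3.3. (Mean-square stability of the transport step).** *Let $V$ be continuous with $\|V\|_\infty\le B$, and let $E$ be a $B$-envelope.*

*(i) If $V$ is the maximum of $|A|$ functions with $\beta$-Lipschitz gradients, then $\mathfrak D(V,E)\le C\|E\|_{L^2(dx)}^{2s/(2s+k)}$.*

*(ii) For every $N\ge1$, $\ \mathfrak D(V,E)\le C\big(2^{-sN}+\sqrt N\,\|E\|_{L^2(\nu_{V,N})}\big)$.*

The proof is in Appendix B.3. We now apply the theorem to critics.

Let $I_t=I$ for $t\le T-2$ and $I_{T-1}=\{0\}$. A *dual critic* is a family $\widehat F_t(x,a,\lambda)$, $\lambda\in I_t$, with $\|\widehat F_t(\cdot,a,\lambda)\|_{C^s}\le B$. It defines
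$$\widehat G_t=\sup_{\lambda\in I_t}\{\widehat F_t(\cdot,\cdot,\lambda)-\lambda\varepsilon^2\},\qquad\widehat V_t=\max_a\widehat G_t(\cdot,a),\qquad\widehat V_T=0.\tag{5}$$
Let $\widehat\pi$ be greedy for $\widehat G$, with ties broken in a fixed order. The Bellman error of the critic is
$$E_t(x):=\sup_{a\in A,\ \lambda\in I_t}\Big|\widehat F_t(x,a,\lambda)-f_t(x,a)-\int\mathcal Q_\lambda\widehat V_{t+1}\,d\mathbb P^0_t(x,a)\Big| .$$

**Corollary 3.4. (Robust error propagation).** *Let Assumptions 2.1(1) and 2.2 hold, and consider any dual critic.*

*(i) If Assumption 2.1(2) also holds, then $J^\star-J(\widehat\pi)\le C\sum_{t\in\mathcal T}\|E_t\|_{L^2(dx)}^{2s/(2s+k)}$.*

*(ii) For every $N\ge1$, $\ J^\star-J(\widehat\pi)\le C\big(2^{-sN}+\sqrt N\sum_{t\in\mathcal T}\|E_t\|_{L^2(\nu_{\widehat V_t,N})}\big)$.*

The proof is in Appendix B.4. The exponent in (i) does not compound over time, because one transport step turns a mean-square error into a uniform one.

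### 3.3 Robust learning algorithm

The design in Corollary 3.4(ii) depends on the critic that it is used to train. We resolve this circularity by online estimation, in the manner of Foster et al. (2021), using the progressive mixture estimator (Yang and Barron, 1999).

**Algorithm 1** Robust learning from nominal or transported states

**Require:** class $\mathcal M$, interval $I$, number of rounds $n\ge2$; set $N=\lceil\log_2n\rceil$.

1. **for** $i=1,\dots,n$ **do**
2. &emsp;For each $t$, let $\widehat m_t$ be the mixture of $\mathcal M$ with weights proportional to the likelihood of the earlier stage-$t$ observations.
3. &emsp;For $t=T-1,\dots,0$, compute (5) with $\widehat F_t(x,a,\lambda)=\sum_b\int\big(b+\mathcal Q_\lambda\widehat V_{t+1}(z)\big)\widehat m_t(b,z|x,a)\,dz$. Let $\widehat\pi^i$ be the greedy policy.
4. &emsp;Under (N), run one episode with uniformly random actions.
5. &emsp;Under (S), for each $t$, query a state drawn from $\nu_{\widehat V_t,N}$ with a uniformly random action.
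6. **end for**
7. Return $\widehat\pi=\widehat\pi^i$ for a uniformly random $i$.

**Theorem 3.5. (Sample complexity).** *Let Assumptions 2.1(1) and 2.2 hold, and let $\widehat\pi$ be the output of Algorithm 1.*

*(i) Under protocol (N) and Assumption 2.1(2),*
$$\mathbb E[J^\star-J(\widehat\pi)]\le C\,\delta_n^{\,s/(2s+k)},\qquad k=\min\{d,|A|-1\}.$$

*(ii) Under protocol (S),*
$$\mathbb E[J^\star-J(\widehat\pi)]\le C\sqrt{\delta_n\log n}.$$

The proof is in Appendix B.5.

**Convergence and scope.** The algorithm does not need to know $s$ or $L$, and the constants do not depend on $\mathcal M$. They may grow exponentially or faster with $d$. Lines 2–5 assume exact integration and global optimization, so the theorem bounds samples and not running time.

**Remark 3.6. (Wasserstein penalties).** In the penalty formulation of Yang (2021), $\mathcal R_tV$ is replaced by $\int\mathcal Q_\lambda V\,d\mathbb P_t^0$ for a fixed $\lambda>0$. Theorems 3.5 and 4.1 then hold for every $\lambda$, without Assumption 2.2 and with constants depending on $\lambda$. To see this, take $I=\{\lambda\}$ and $\varepsilon=0$ in the proofs. Proposition 3.1(ii) follows by differentiating under the integral.

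## 4 A HARD EXAMPLE

In the following example, $k+1$ actions tie along a set of codimension $k$. Label $k+1$ of the actions $0,\dots,k$ and put
$$g_a(x)=\frac{\sin(4\pi x_a)}{4k}\quad(1\le a\le k),\qquad g_0=-\sum_{a=1}^kg_a,\qquad V=\max_ag_a .$$
Any remaining action copies $g_0$. The function $V$ has a sharp minimum on $\Sigma=\{x:\ x_1,\dots,x_k\in\frac14\mathbb Z\}$. Let $\Sigma_+=\{x:\ x_1,\dots,x_k\in\mathbb Z\}$.

Fix a smooth $\chi:\mathbb R^k\to[0,1]$, supported in the unit ball, with $\chi(0)=1$. For $r\le1/8$, let $\psi_+$ be the periodization of $r^s\chi((x_1,\dots,x_k)/r)$ in the first $k$ coordinates. Let $\psi_-=\psi_+(\cdot-e_1/2)$, where $e_1$ is the first basis vector.

Split $A$ into two nonempty sets $A_+$ and $A_-$. In environment $\sigma\in\{+,-\}$, rewards and next states are conditionally independent, and:

- at $t=0$, the mean reward is $\frac12$, and actions in $A_\pm$ lead to the density $\rho_\pm(z)=1\pm\frac12\cos(2\pi z_1)$;
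- at $t=1$, the mean reward is $\frac12+g_a-\psi_\sigma$, and the next state is uniform;
- at $t\ge2$, the mean reward is $\frac12+g_a$, and the next state is uniform.

The adversary moves a fixed amount of mass onto $\Sigma$, so the location of the dip $\psi_\sigma$ decides the best first action. A nominal episode enters the dip with probability only $O(r^k)$.

**Theorem 4.1. (Lower bounds).** *Fix $d\ge1$, $s\ge2$, $|A|\ge2$ and $T\ge2$. There are $L,\gamma,\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, the following holds with some $c>0$. For every $n$, there are a class $\mathcal M$ with $|\mathcal M|\le4$ and two environments satisfying Assumptions 2.1 and 2.2 with $\eta=0$, such that every learner under protocol (N) has*
$$\mathbb E[J^\star-J(\widehat\pi)]\ge c\,n^{-s/(2s+k)}$$
*in one of the two. The same statement holds under protocol (S) with the bound $c\,n^{-1/2}$.*

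The proof is in Appendix B.6. All reference densities in the example lie in $[\frac12,\frac32]$. The gap between the two protocols therefore persists under essentially perfect nominal coverage.

## 5 Conclusion and Future Work

For smooth models on the torus with a margin, the cost of learning a $W_2$-robust policy from nominal episodes is set by the codimension of the sets where actions can tie. The state dimension enters the exponent only as a cap. Training around transported states removes this cost, up to a logarithm.

Several questions remain. We do not claim that the dependence on $\log|\mathcal M|$, $T$ or $d$ is optimal. The torus excludes boundaries, whose faces and corners also attract mass and may change the exponent. Other Wasserstein orders and continuous action sets are not treated. Finally, Algorithm 1 is model-based with a greedy actor. Corollary 3.4 applies to any smooth dual critic, but a corresponding analysis of policy-gradient actors is open.

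## A Appendix

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|e\|_{C^s}=\max_{0\le j\le s}\sup_x\|D^je(x)\|_{\rm op}$. The distance $W_2$ uses the geodesic metric of $\mathcal X$, whose squared diameter is $d/4$. Unless stated otherwise, integrals in $dx$, $dy$ and $dz$ are over $[0,1)^d$. We write $\operatorname{avg}_{y,r}$ for the average over the ball of radius $r$ around $y$, and $\omega_d$ for the volume of the unit ball.

### A.2 Standard facts

**(F1)** Let $V$ be continuous and $\lambda>0$. The function $\mathcal Q_\lambda V-\lambda|\cdot|^2$ is concave, so for almost every $z$ the minimizer $y_\lambda(z)$ is unique. By periodicity, $\kappa_\lambda(z):=|z-y_\lambda(z)|^2\le d/4$. The map $\lambda\mapsto\mathcal Q_\lambda V(z)$ is $(d/4)$-Lipschitz. By Danskin's theorem, its derivative is $\kappa_\lambda(z)$ whenever the minimizer is unique.

**(F2)** Let $u:\mathbb R^d\to\mathbb R$ be convex, and let $\operatorname{prox}_u(\zeta)$ minimize $u+\frac12|\cdot-\zeta|^2$. Then $\zeta-\operatorname{prox}_u(\zeta)$ is a subgradient of $u$ at $\operatorname{prox}_u(\zeta)$, and it is 1-Lipschitz in $\zeta$ (Minty, 1962).

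**(F3)** Every smooth $h$ on $\mathcal X$ satisfies the Poincaré inequality $\int|h-\int h|\le C\int|\nabla h|$.

**(F4)** Under Assumption 2.1(1), $\mathcal R_tV(\cdot,a)$ is Lipschitz for every bounded Borel $V$. Indeed, take a feasible transport of a density $\rho$. To transport $\rho'$, apply it to $\min(\rho,\rho')$ and leave the remaining mass in place. The cost does not increase, and the integral of $V$ changes by at most $\|V\|_\infty\|\rho-\rho'\|_{L^1}$. Hence $V_t^\pi$ is Borel and $V_t^\star$ is continuous. Both take values in $[0,T]$.

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Proposition 3.1

*Proof.* Fix $t\le T-2$ and let $V=V^\star_{t+1}-\min V^\star_{t+1}$. Subtracting a constant does not change the maximizers in (1).

(i) We have $\mathcal Q_\lambda V\le\min\{\lambda d/4,\,T\}$. At a maximizer, Assumption 2.2 therefore gives $\gamma\le\min\{\lambda d/4,T\}-\lambda\varepsilon^2$. Hence $\lambda\in I$.

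(ii) The case $t=T-1$ is immediate, since $G^\star_{T-1}=f_{T-1}$. For $t\le T-2$, we show that the maximizer is unique and Lipschitz in $x$. The argument is in the spirit of the strong convexity estimates of Delalande and Mérigot (2023).

Suppose that $\lambda_1<\lambda_2$ are maximizers at $(x_1,a)$ and $(x_2,a)$. Write $\rho^j=\rho_t(\cdot|x_j,a)$, $H_\lambda=V\circ y_\lambda$ and $\bar H_\lambda=\int H_\lambda\,dz$. By (F1) and dominated convergence, the dual objective is differentiable on $(0,\infty)$. Hence
$$\int\kappa_{\lambda_j}\rho^j=\varepsilon^2,\qquad\int H_{\lambda_j}\rho^j=\mathcal R_tV(x_j,a)\ge\gamma.\tag{6}$$
For $\lambda<\lambda'$, comparing the two minimizers gives, almost everywhere,
$$0\le\lambda(\kappa_\lambda-\kappa_{\lambda'})\le H_{\lambda'}-H_\lambda\le\lambda'(\kappa_\lambda-\kappa_{\lambda'}).\tag{7}$$

*Step 1: $H_\lambda$ is not nearly constant.* Let $\lambda\in[\lambda_1,\lambda_2]$. By (6), (7) and $\rho^1\le2L$, we have $\bar H_\lambda\ge\gamma/(2L)$. If $V(z_0)=0$, then $H_\lambda(z)\le\mathcal Q_\lambda V(z)\le\Lambda|z-z_0|^2$. This is at most $\gamma/(4L)$ on a ball of radius $c$. Therefore
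$$\int|H_\lambda-\bar H_\lambda|\,dz\ge c.\tag{8}$$

*Step 2: curvature.* With $\tau=1/(2\lambda)$, the function
$$\Psi(\tau,z):=\max_y\big\{z\cdot y-\tfrac12|y|^2-\tau V(y)\big\}=\tfrac12|z|^2-\tau\mathcal Q_\lambda V(z)$$
is jointly convex, and $\partial_\tau\Psi=-H_\lambda$ almost everywhere. The convex function $\tau\mapsto\int\Psi\,dz$ is differentiable, hence $C^1$, with derivative $-\bar H_\lambda$.

Let $\widetilde\Psi$ be a mollification of $\Psi$ in $(\tau,z)$ by an even kernel of small support. It is convex and $\widetilde\Psi-\frac12|z|^2$ is periodic, so $\int\Delta_z\widetilde\Psi\,dz=d$. Summing the $2\times2$ principal minors of its Hessian that involve $\tau$ gives
$$|\nabla_z\partial_\tau\widetilde\Psi|^2\le\partial_\tau^2\widetilde\Psi\cdot\Delta_z\widetilde\Psi .$$
By (F3) and the Cauchy–Schwarz inequality,
$$\Big(\int\Big|\partial_\tau\widetilde\Psi-\int\partial_\tau\widetilde\Psi\Big|\,dz\Big)^2\le C\int\partial_\tau^2\widetilde\Psi\,dz .$$
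Integrate over $\tau\in[1/(2\lambda_2),1/(2\lambda_1)]$ and let the mollification vanish. The derivatives $\partial_\tau\widetilde\Psi$ converge boundedly almost everywhere. Using (8) and $\lambda_2\le\Lambda$, we obtain
$$c(\lambda_2-\lambda_1)\le\bar H_{\lambda_2}-\bar H_{\lambda_1}.$$

*Step 3: conclusion.* By (7), then $\rho^1\ge1/L$, and then (6),
$$\bar H_{\lambda_2}-\bar H_{\lambda_1}\le\Lambda L\int(\kappa_{\lambda_1}-\kappa_{\lambda_2})\rho^1=\Lambda L\int\kappa_{\lambda_2}(\rho^2-\rho^1)\le C|x_1-x_2| .$$
Thus the maximizer $\lambda(x,a)$ is unique and $C$-Lipschitz in $x$. Danskin's theorem on the compact interval $I$ gives
$$\nabla_xG_t^\star(x,a)=\nabla_xf_t(x,a)+\int\mathcal Q_{\lambda(x,a)}V(z)\,\nabla_x\rho_t(z|x,a)\,dz .$$
This is $C$-Lipschitz by (F1) and Assumption 2.1(1). □

### B.2 Proof of Proposition 3.2

*Proof.* Fix $y$, and let $z$ belong to the set in (2). Choose $y'$ with $|y'-y|\le r$ and $\Gamma_\lambda(z,y')\le Kr^2$. Then $\lambda|z-y'|^2\le K+2B$, so $|z-y|\le C$. This proves $w_r\le Cr^{-d}$.

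(i) Write $V=\max_aG_a$, fix an index $a_0$, and put $g=\nabla G_{a_0}(y)$. Let $S$ be the orthogonal complement of the vectors $\nabla G_a(y)-g$. Then $\dim S\ge d-k$.

For $h\in S$ with $|h|=r$, every $a$ satisfies $G_a(y'+h)\le G_a(y')+g\cdot h+2\beta r^2$. The same bound therefore holds for $V$, and
$$0\le\Gamma_\lambda(z,y'+h)\le\big(g+2\lambda(y'-z)\big)\cdot h+(K+2\beta+\lambda)r^2 .$$
As $h$ is arbitrary, the projection of $z-y-g/(2\lambda)$ onto $S$ has norm at most $Cr$. Together with $|z-y|\le C$, this confines $z$ to a set of volume at most $Cr^{d-k}$.

(ii) Let $u^\sharp(y)=\frac12|y|^2+V(y)/(2\Lambda)$, and let
$$u(z)=\tfrac12|z|^2-\mathcal Q_\Lambda V(z)/(2\Lambda)=\sup_y\{z\cdot y-u^\sharp(y)\}.$$
Expanding the square in (3) shows that $\bar z(v)=\operatorname{prox}_u(2v)$. By (F2), $Y=Y_V$ is 2-Lipschitz and $Y(v)\in\partial u(\bar z(v))$. Periodicity gives $Y(v+e)=Y(v)+e$ for $e\in\mathbb Z^d$.

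For any $z'$, put $v=(z'+y')/2$ and $\bar z=\bar z(v)$. We have $u^\sharp(y')\ge\bar z\cdot y'-u(\bar z)$ and $u(z')\ge u(\bar z)+Y(v)\cdot(z'-\bar z)$. Since $z'-\bar z=Y(v)-y'$,
$$\frac{\Gamma_\Lambda(z',y')}{2\Lambda}=u^\sharp(y')+u(z')-z'\cdot y'\ge(Y(v)-y')\cdot(z'-\bar z)=|Y(v)-y'|^2.\tag{9}$$
This is the Fenchel–Young inequality with remainder of Carlier (2023).

Now take $\theta=\lambda/\Lambda$ and $z'=y'+\theta(z-y')$. For every $y''$, direct expansion gives
$$\Gamma_\Lambda(z',y'')-\Gamma_\Lambda(z',y')=\Gamma_\lambda(z,y'')-\Gamma_\lambda(z,y')+(\Lambda-\lambda)|y''-y'|^2\ge-Kr^2 .$$
Minimizing over $y''$ yields $\Gamma_\Lambda(z',y')\le Kr^2$.

The point $v_0=y+\frac\theta2(z-y)$ lies within $r$ of $v$. Choose $j_0$ with $2^{j_0}\ge3+\sqrt{K/(2\Lambda)}$, and put $R=2^{j_0}r$. By (9),
$$|y-Y(v_0)|\le|y-y'|+|y'-Y(v)|+2r\le R .$$
For fixed $y$, the map $z\mapsto v_0$ is a homothety of ratio $\theta/2$. Hence
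$$w_r(y)\le r^{-d}(2/\theta)^d\,\mathrm{Leb}\{v\in\mathbb R^d:|y-Y(v)|\le R\}=r^{-d}(2/\theta)^d\,\omega_dR^d\,p_{V,R}(y).$$
The equality uses $Y(v+e)=Y(v)+e$. Since $\theta\ge\lambda_0/\Lambda$, the claim follows. □

### B.3 Proof of Theorem 3.3

The decomposition by scales resembles near-optimality arguments for continuum-armed bandits (Bubeck et al., 2011). For semiconcave data, which have no convex kinks, $L^1$ stability of Hamilton–Jacobi solutions such as $\mathcal Q_\lambda V$ is classical (Lin and Tadmor, 2001).

*Proof.* *Step 1: a large error is large on a ball.* Let $\|e\|_{C^s}\le B$, and let $P$ be the Taylor polynomial of $e$ of degree $s-1$ at $y'$. On the ball of radius $r$ around $y'$, we have $|e-P|\le Br^s$. Equivalence of norms on polynomials, with scaling, gives $|P(y')|\le c_0(\operatorname{avg}_{y',r}P^2)^{1/2}$ for some $c_0=c_0(d,s)\ge1$. Taking the supremum over $e\in\mathcal E$,
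$$E(y')\le c_0\big(\operatorname{avg}_{y',r}E^2\big)^{1/2}+c_0Br^s .$$
With $B_1=2c_0B$, it follows that
$$E(y')\ge B_1r^s\quad\Longrightarrow\quad E(y')^2\le4c_0^2\operatorname{avg}_{y',r}E^2.\tag{10}$$

*Step 2: summation over scales.* Fix $\lambda\in I$ and $N\ge0$. Put $r_j=2^{-j}$, and take $K=2^sB_1$ in (2). The envelope $E$ is Lipschitz, and
$$\varphi(z):=\mathcal Q_\lambda V(z)-\mathcal Q_\lambda(V-E)(z)=\max_{y}\{E(y)-\Gamma_\lambda(z,y)\}\ge0.\tag{11}$$
A maximizer $y'$ satisfies $\varphi(z)\le E(y')$ and $\Gamma_\lambda(z,y')\le E(y')$.

If $E(y')\le B_1r_N^s$, then $\varphi(z)\le B_1r_N^s$. Otherwise, since $E\le B_1$, there is $j\in\{1,\dots,N\}$ with $B_1r_j^s<E(y')\le B_1r_{j-1}^s$. As $s\ge2$, we then have $\Gamma_\lambda(z,y')\le Kr_j^2$. Let
$$\mathcal N_j=\Big\{(z,y):\ \min_{|y''-y|\le r_j}\Gamma_\lambda(z,y'')\le Kr_j^2\Big\}.$$
Every $y$ within $r_j$ of $y'$ has $(z,y)\in\mathcal N_j$. Using (10), in both cases
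$$\varphi(z)^2\le B_1^2r_N^{2s}+C\sum_{j=1}^Nr_j^{-d}\int_{\mathbb R^d}\mathbf 1_{\mathcal N_j}(z,y)E(y)^2\,dy .$$
The integrands are invariant under simultaneous integer shifts of $z$ and $y$. We may therefore integrate over $z\in[0,1)^d$ and exchange the two domains of integration:
$$\|\varphi\|^2_{L^2(dx)}\le C2^{-2sN}+C\int E^2\sum_{j=1}^Nw_{r_j}\,dy.\tag{12}$$

*Step 3: the two bounds.* In case (i), Proposition 3.2(i) and $k\ge1$ give $\sum_{j\le N}w_{r_j}\le C2^{kN}$. The case $E=0$ is trivial. If $\|E\|_{L^2(dx)}\ge1$, take $N=0$. Otherwise take $2^{-N}$ within a factor 2 of $\|E\|_{L^2(dx)}^{2/(2s+k)}$. In each case (12) gives (i).

For (ii), Proposition 3.2 gives $w_{r_j}\le C$ when $j<j_0$, and $w_{r_j}\le Cp_{V,r_{j-j_0}}$ when $j\ge j_0$. Hence $\sum_{j\le N}w_{r_j}\le C(N+2)\nu_{V,N}$, and (12) gives (ii). □

### B.4 Proof of Corollary 3.4

*Proof.* For bounded $W$, define
$$\mathcal B_tW(x,a)=f_t(x,a)+\sup_{\lambda\in I_t}\Big\{\int\mathcal Q_\lambda W\,d\mathbb P_t^0(x,a)-\lambda\varepsilon^2\Big\}.$$
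Proposition 3.1(i), the definition of $E_t$ and weak duality give, respectively,
$$G_t^\star=\mathcal B_tV^\star_{t+1},\qquad|\widehat G_t-\mathcal B_t\widehat V_{t+1}|\le E_t,\qquad V_t^{\widehat\pi}(x)\ge\mathcal B_tV^{\widehat\pi}_{t+1}(x,\widehat\pi_t(x)).\tag{13}$$
Each $\widehat V_t$ is Lipschitz and bounded by $B+T$. By Assumption 2.1(1), each $E_t$ is then a $C$-envelope.

The map $W\mapsto\mathcal Q_\lambda W$ is monotone, concave, and commutes with the addition of constants. Concavity gives
$$\mathcal Q_\lambda(V+E)-\mathcal Q_\lambda V\le\mathcal Q_\lambda V-\mathcal Q_\lambda(V-E).$$
Since $\rho_t\le2L$, for $t\le T-2$ and any constant $\Delta\ge0$,
$$\begin{aligned}W\ge V-E-\Delta&\ \Longrightarrow\ \mathcal B_tW\ge\mathcal B_tV-2L\mathfrak D(V,E)-\Delta,\\ W\le V+E+\Delta&\ \Longrightarrow\ \mathcal B_tW\le\mathcal B_tV+2L\mathfrak D(V,E)+\Delta.\end{aligned}\tag{14}$$
At $t=T-1$ no comparison is needed, because all terminal values are zero.

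(i) We expand around $V^\star$. Put $D_t=2L\mathfrak D(V_t^\star,2E_t)$ and $D=\sum_{t=1}^{T-1}D_t$. Backward induction with (13) and (14) gives
$$|\widehat G_t-G_t^\star|\le E_t+\sum_{l=t+1}^{T-1}D_l .$$
Hence $G_t^\star(x,\widehat\pi_t(x))\ge V_t^\star(x)-2E_t(x)-2D$.

We claim that $V_t^{\widehat\pi}\ge V_t^\star-2E_t-3(T-t)D$. At $t=T-1$, this follows from the previous inequality. If it holds at $t+1$, then (13) and (14) give
$$V_t^{\widehat\pi}(x)\ge G_t^\star(x,\widehat\pi_t(x))-D_{t+1}-3(T-t-1)D,$$
which proves it at $t$.

Thus $J^\star-J(\widehat\pi)\le2\|E_0\|_{L^2(dx)}+3TD$. By Proposition 3.1(ii), Theorem 3.3(i) applies to each $D_t$. Since $E_0\le C$, the first term is at most $C\|E_0\|_{L^2(dx)}^{2s/(2s+k)}$.

(ii) We expand around $\widehat V$. Put $\widehat D_t=2L\mathfrak D(\widehat V_t,E_t)$. Backward induction with (13) and (14) gives
$$V_t^\star\le\widehat V_t+E_t+\sum_{l=t+1}^{T-1}\widehat D_l,\qquad V_t^{\widehat\pi}\ge\widehat V_t-E_t-\sum_{l=t+1}^{T-1}\widehat D_l .$$
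So $J^\star-J(\widehat\pi)\le2\|E_0\|_{L^2(dx)}+2\sum_{t=1}^{T-1}\widehat D_t$. Apply Theorem 3.3(ii) to each $\widehat D_t$, and use $\nu_{\widehat V_0,N}\ge1/(N+2)$ for the first term. □

### B.5 Proof of Theorem 3.5

*Proof.* A superscript $i$ denotes round $i$. Mixtures of regular densities are regular, and $\|\widehat V^i_t\|_\infty\le1+T+\|\widehat V^i_{t+1}\|_\infty$. Hence line 3 produces a dual critic with $B\le C$. By Pinsker's inequality,
$$E_t^i(x)^2\le C\sum_a\mathrm{KL}\big(m_t(\cdot|x,a)\,\|\,\widehat m_t^i(\cdot|x,a)\big).\tag{15}$$

Fix $t$. Let $(x_i,a_i)$ be the stage-$t$ state and action in round $i$, and let $o_i=(b_i,z_i)$ be the observation. Let $m^\circ\in\mathcal M$ attain the minimum in the definition of $\eta$. The predictive densities telescope:
$$\prod_{i=1}^n\widehat m_t^i(o_i|x_i,a_i)=\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\prod_{i=1}^nm(o_i|x_i,a_i)\ge\frac1{|\mathcal M|}\prod_{i=1}^nm^\circ(o_i|x_i,a_i).$$
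Given the past and $(x_i,a_i)$, the observation $o_i$ has density $m_t(\cdot|x_i,a_i)$. Taking expected log-likelihood ratios against $m_t$ gives
$$\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(m_t(\cdot|x_i,a_i)\,\|\,\widehat m_t^i(\cdot|x_i,a_i)\big)\le\log|\mathcal M|+n\eta .$$

Let $\mu_t^i$ be the law of $x_i$ given the earlier rounds. Actions are uniform, so (15) yields
$$\frac1n\sum_{i=1}^n\mathbb E\,\|E_t^i\|^2_{L^2(\mu_t^i)}\le C\delta_n .$$
Under (N), $\mu_t^i$ has density at least $1/L$. Corollary 3.4(i) and Jensen's inequality then give (i). Under (S), $\mu_t^i=\nu_{\widehat V_t^i,N}$. Corollary 3.4(ii) and Jensen's inequality give the bound $C(n^{-s}+\sqrt{\delta_n\log n})$. Since $\delta_n\ge(\log2)/n$, this proves (ii). □

### B.6 Proof of Theorem 4.1

*Proof.* We apply the two-point method (Tsybakov, 2009) to the example of Section 4. Let $\mathcal M$ consist of the at most four densities that appear there. Since $\|\psi_\pm\|_{C^s}$ is bounded uniformly in $r$, Assumption 2.1 holds with $L$ independent of $r$. All mean rewards lie in $[\frac18,\frac34]$.

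*Step 1: sharp minimum and margin.* The functions $g_0,\dots,g_k$ sum to zero, so $V\ge0$ and $-kV\le g_a\le V$. Also $|\sin(4\pi u)|\ge8\operatorname{dist}(u,\frac14\mathbb Z)$. Hence
$$V\ge\alpha\operatorname{dist}(\cdot,\Sigma)\ \text{ with }\alpha=2k^{-5/2},\qquad V=0\ \text{ on }\Sigma.\tag{16}$$

Up to additive constants, $V_1^\star=V-\psi_\sigma$, and $V_t^\star=V$ for $2\le t\le T-1$. Let $H$ be one of these functions, so that $\min H\le0$. Put $\bar V=\int V\,dx>0$. Every reference density is at least $\frac12$, so
$$\mathcal R_tH\ge\tfrac12\bar V-\varepsilon\operatorname{Lip}(V)-r^s .$$
Assumption 2.2 therefore holds with $\gamma=\bar V/4$, provided that $\varepsilon\le\varepsilon_0:=\bar V/(8\operatorname{Lip}(V))$ and $r^s\le\bar V/8$.

*Step 2: the effect of the dip.* Take $\sigma=+$ and $\lambda\in I$. Let $\Gamma_\lambda$ be the gap of $V$, and let $\varphi=\mathcal Q_\lambda V-\mathcal Q_\lambda(V-\psi_+)$. Formula (11) applies with $E=\psi_+$.

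Suppose first that $u:=\operatorname{dist}(z,\Sigma_+)\le\min\{\frac18,\alpha/(2\Lambda)\}$. Then $u=\operatorname{dist}(z,\Sigma)$. For any $y$, with $u'=\operatorname{dist}(y,\Sigma)$, (16) gives
$$V(y)+\lambda|z-y|^2\ge\alpha u'+\lambda(u-u')^2\ge\lambda u^2 .$$
So the projection of $z$ onto $\Sigma_+$ has zero gap, and $\varphi(z)\ge r^s$. These points $z$ form a tube of volume $c$, on which $\cos(2\pi z_1)\ge1/\sqrt2$.

Suppose next that $\cos(2\pi z_1)<0$. Then $\operatorname{dist}(z_1,\mathbb Z)>\frac14$, and so
$$\operatorname{dist}(z,\Sigma_+)^2\ge\operatorname{dist}(z,\Sigma)^2+\tfrac3{64}.$$
We have $\mathcal Q_\lambda V(z)\le\lambda\operatorname{dist}(z,\Sigma)^2$. Any $y$ with $\psi_+(y)>0$ lies within $r$ of $\Sigma_+$, so $\Gamma_\lambda(z,y)\ge\lambda_0(\frac3{64}-r\sqrt k)\ge r^s$ once $r$ is small. Thus $\varphi(z)=0$.

The function $\mathcal Q_\lambda V$ is invariant under the shift by $e_1/2$, so it is orthogonal to $\cos(2\pi z_1)$. Since $\varphi\ge0$, the two cases above give, for all $\lambda\in I$,
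$$\int\mathcal Q_\lambda(V-\psi_+)\,(\rho_--\rho_+)\,dz=\int\varphi(z)\cos(2\pi z_1)\,dz\ge cr^s .$$
By (1) and Proposition 3.1(i), every first action in $A_+$ is suboptimal by at least $cr^s$ in environment $+$. The shift by $e_1/2$ exchanges $\rho_+$ with $\rho_-$ and $\psi_+$ with $\psi_-$. So the same holds for $A_-$ in environment $-$.

*Step 3: indistinguishability.* The two environments differ only in the mean reward at $t=1$. The difference is at most $r^s$ and is supported on a set of volume at most $Cr^k$. Whatever the learner does, the state at $t=1$ has conditional density at most $\frac32$. By the chain rule, the Kullback–Leibler divergence between the laws of the $n$ episodes is at most $Cnr^{2s+k}$.

Take $r=c_1n^{-1/(2s+k)}$, with $c_1$ small enough for Steps 1 and 2 and for the total variation distance to be at most $\frac12$. Let $p=\int\widehat\pi_0(A_+|x)\,dx\in[0,1]$. Since $V_1^{\widehat\pi}\le V_1^\star$, the suboptimality is at least $cr^sp$ in environment $+$ and at least $cr^s(1-p)$ in environment $-$. Finally, $\mathbb E_+[p]+\mathbb E_-[1-p]\ge\frac12$. This proves the bound under (N).

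For (S), remove the dips and make all transitions uniform. Give the actions in $A_+$ the mean reward $\frac12\pm c_1n^{-1/2}$ at $t=0$. Step 1 still applies. The $n$ stage-0 observations have divergence at most $Cc_1^2$, and the same two-point argument gives $cn^{-1/2}$. □
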